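# A characterization of the second order property of non-spherical elliptical regular variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The direction of a large observation from a heavy-tailed elliptical distribution approximately follows the spectral measure. Kim (2024) found the second order term of this approximation when the radial variable satisfies Hall's condition. This paper gives necessary and sufficient conditions, for centered, non-singular and non-spherical elliptical distributions with an arbitrary unbounded radial variable. First, all nonzero weak second order limits are determined. Up to a constant they form a family indexed by $\gamma\in[0,\infty]$, and the normalization is regularly varying exactly when $\gamma$ is finite. Second, for finite $\gamma$, we characterize convergence in the weak sense, in total variation, and uniformly for densities. Only the last is equivalent to second order regular variation of the radial variable. Third, under first order regular variation alone, the whole angular density is expanded in terms of its value on a major axis, with a quadratic remainder. The behavior of this single value characterizes second order regular variation.

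**Keywords:** multivariate regular variation, second order behavior, spectral measure, elliptical distribution, Mercerian theorem

## 1. Introduction

Joint extremes in finance, hydrology and other fields are often analyzed through the directions of the observations whose norm exceeds a high threshold $1/t$. Under multivariate regular variation, the law $\Lambda_t$ of these directions converges to the spectral measure $\Lambda$ as $t\to0$ (cf. Resnick, 2008). For an elliptical vector $\mathbf X=V\Sigma^{1/2}\mathbf W$, the limit belongs to a parametric family (Hult and Lindskog, 2002), which can be fitted by maximum likelihood (Kim and Lee, 2025). The bias of such a fit is governed by $\Lambda_t-\Lambda$.

Kim (2024) proved that $\Lambda_t-\Lambda=t^\gamma\Gamma+o(t^\gamma)$ in total variation, with an explicit signed measure $\Gamma$, when $V$ satisfies the condition of Hall (1982). The second order Breiman lemma of Hashorva *et al.* (2014, Theorem 2.1), applied conditionally on the direction lying in a fixed set, gives a corresponding expansion for that set whenever $V$ is second order regularly varying. Klüppelberg *et al.* (2007) obtained second order estimates for the elliptical tail dependence function. In the general multivariate theory, a second order condition is usually taken as a hypothesis (cf. de Haan and Peng, 1997; Resnick, 2002). These results leave open which second order terms of $\Lambda_t$ can occur, which $V$ produce them, and what happens without a second order condition.

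This paper answers these questions when $\Sigma$ is positive definite and not a multiple of the identity, and $V$ is unbounded. The spherical case has to be excluded, since there $\Lambda_t=\Lambda$ for every $V$.

- Theorem 2 finds every nonzero weak limit of $\Lambda_t-\Lambda$ under an arbitrary normalization tending to zero.
- Theorem 3 gives necessary and sufficient conditions for three modes of convergence at regularly varying rates. In particular, Kim's angular expansion is equivalent to Hall's condition *in mean*, and it implies his radial expansion (Corollary 1). This condition does not imply second order regular variation.
- Theorem 4 expands the angular density for every regularly varying $V$, with constants independent of $V$. It also shows that the peak height of the density characterizes second order regular variation. This is a converse to the theorem of Hashorva *et al.* for the factor $|\Sigma^{1/2}\mathbf W|$.

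The converse statements are of Mercerian type. The first order assertion in Theorem 4 is akin to the theorem of Drasin and Shea (1976), and its case $\gamma=0$ is akin to the theorems for differences of Bingham and Teugels (1980). Comparing two convolutions of the same function, as we do for Theorem 2, is the idea of ratio Mercerian theorems (cf. Bingham and Inoue, 2000). None of these theorems is used in the proofs.

Section 2 fixes the notation and proves three lemmas. Section 3 contains the main results, followed by examples.

## 2. Preliminary

### 2.1. Directions of elliptical extremes

Let $d\ge2$ and $\mathbf X=V\Sigma^{1/2}\mathbf W$, where $\mathbf W$ is uniform on the unit sphere $\mathbb S^{d-1}$ and $V>0$ is independent of $\mathbf W$. The following assumptions hold throughout.

- $\Sigma$ is symmetric positive definite and not a multiple of the identity. After rescaling $V$, its largest eigenvalue is $1$.
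- $\bar F(x):=P(V>x)>0$ for every $x$.

We fix $\alpha>0$, but do not assume that $\bar F$ is regularly varying. Put $R=|\mathbf X|$, $\mathbf S=\mathbf X/R$, $Q=|\Sigma^{1/2}\mathbf W|$ and
$$y(s)=\tfrac12\log(s'\Sigma^{-1}s),\qquad s\in\mathbb S^{d-1}.$$
The range of $y$ is an interval $[0,b]$ with $b>0$, and $Q=e^{-y(\mathbf S)}$. The set $\mathbb M=\{y=0\}$ of *major directions* is the unit sphere of the top eigenspace of $\Sigma$. Define
$$\Lambda_t(A)=P(\mathbf S\in A\mid R>1/t),\qquad \Lambda_{(\gamma)}(A)=\frac{E\{Q^{\alpha+\gamma}I(\mathbf S\in A)\}}{E\,Q^{\alpha+\gamma}},\qquad \Lambda=\Lambda_{(0)},$$
and let $\Lambda_{(\infty)}$ be the uniform distribution on $\mathbb M$. With respect to the uniform distribution on $\mathbb S^{d-1}$, $\Lambda$ has a density $\lambda(s)$ proportional to $e^{-(\alpha+d)y(s)}$ (cf. Kim, 2024, Theorem 1).

We always write $u=\log(1/t)$, and limits are taken as $u\to\infty$ unless stated otherwise. Let $\nu$ be the image of $\Lambda$ under $y$, and set
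$$\ell(u)=e^{\alpha u}\bar F(e^u),\qquad G(u)=\int\ell(u+v)\,\nu(dv).$$
Since $P(R>e^u,\mathbf S\in A)=E\{\bar F(e^{u+y(\mathbf S)})I(\mathbf S\in A)\}$, the tail of $R$ and the density of $\Lambda_t$ are
$$P(R>1/t)=E(Q^\alpha)\,t^\alpha G(u),\qquad \lambda_t(s)=\lambda(s)\frac{\ell(u+y(s))}{G(u)}.\tag{2.1}$$
Because $\bar F$ is a survival function,
$$\ell(u)\le e^{\alpha u},\qquad \ell(u+w)\le e^{\alpha w}\ell(u)\quad(w\ge0).\tag{2.2}$$
For a signed measure $\Gamma$, we write $\Gamma(f)=\int f\,d\Gamma$ and denote the total variation norm by $\|\Gamma\|$. Weak convergence means convergence of the integrals of all continuous functions.

**Lemma 1.** *The measure $\nu$ has a density $p$ that is bounded away from zero on compact subsets of $(0,b)$ and continuous on some interval $J=(0,b_1)$, $0<b_1\le b$.*

**Proof:** The critical points of $y$ are the unit eigenvectors of $\Sigma$. They form a null set and give finitely many critical values. By the coarea formula, $\nu$ has a density that is continuous away from these values. Each $v\in(0,b)$ is attained at a non-critical point, in the plane spanned by eigenvectors for the largest and smallest eigenvalues. Using $y$ as a local coordinate at that point bounds $p$ from below near $v$. $\square$

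For $\psi\in C_c^\infty(J)$, the function $f_\psi=(\psi/p)\circ y$, extended by zero, is continuous on the sphere. It satisfies
$$\Lambda(f_\psi)=\int\psi(v)\,dv,\qquad G(u)\Lambda_t(f_\psi)=\int\ell(u+v)\psi(v)\,dv.\tag{2.3}$$

**Lemma 2.** *$\Lambda_t\to\Lambda$ weakly if and only if $\bar F$ is regularly varying with exponent $-\alpha$. In that case $\ell(u+v)\sim G(u+v)\sim\ell(u)$ locally uniformly in $v$.*

**Proof:** Regular variation gives the other assertions by (2.1) and the uniform convergence theorem (Bingham *et al.*, 1987, Theorem 1.2.1).

Conversely, let $\nu_u$ be the image of $\Lambda_t$ under $y$. For $v\in(0,b)$ and small $\varepsilon>0$, (2.2) gives
$$e^{-\alpha\varepsilon}\frac{\nu_u[v,v+\varepsilon]}{\nu[v,v+\varepsilon]}\le\frac{\ell(u+v)}{G(u)}\le e^{\alpha\varepsilon}\frac{\nu_u[v-\varepsilon,v]}{\nu[v-\varepsilon,v]}.$$
Under weak convergence both ratios of measures tend to $1$, so $\ell(u+v)/G(u)\to1$. Hence $\ell(u+w)/\ell(u)\to1$ for $|w|<b$, and by iteration for all $w$. $\square$

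### 2.2. Second order conditions for the radial variable

For $\gamma\ge0$, let
$$h_\gamma(v)=\int_0^ve^{-\gamma w}dw,\qquad m_\gamma=\int h_\gamma\,d\nu,\qquad g_\gamma=m_\gamma-h_\gamma,\qquad \rho=\frac{EQ^{\alpha+\gamma}}{EQ^\alpha}=1-\gamma m_\gamma .$$
Define $\Gamma_\gamma(ds)=g_\gamma(y(s))\Lambda(ds)$. For $\gamma>0$, this is $\Gamma_\gamma=(\rho/\gamma)(\Lambda_{(\gamma)}-\Lambda)$.

A *rate of index $\gamma$* is a positive measurable function $a$ such that $a(u)\to0$ and
$$a(u+v)/a(u)\to e^{-\gamma v}\quad\text{locally uniformly in }v.\tag{2.4}$$
Thus $a$, as a function of $t$, is regularly varying at $0$ with index $\gamma$. For such a rate and $c\in\mathbb R$, let $\mathcal C(a,c)$ be the class of eventually positive measurable functions $k$ with
$$k(u+v)/k(u)=1-c\,a(u)h_\gamma(v)+o(a(u))\quad\text{locally uniformly in }v.$$
For $c\ne0$, the relation $\ell\in\mathcal C(a,c)$ is the usual second order regular variation of $\bar F$, with auxiliary function $-c\,a(\log x)$ (cf. de Haan and Ferreira, 2006).

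We need two elementary facts. First, since $e^{-\gamma v}-1=-\gamma h_\gamma(v)$,
$$k\in\mathcal C(a,c),\quad \tilde k=k\{1+(c'+o(1))a\}\quad\Longrightarrow\quad \tilde k\in\mathcal C(a,c+\gamma c').\tag{2.5}$$
Second, if $a(u)=e^{-\gamma u}$ with $\gamma>0$, then
$$k\in\mathcal C(a,c)\iff k(u)=a_1\{1+(c/\gamma)e^{-\gamma u}+o(e^{-\gamma u})\}\ \text{ for some }a_1>0.\tag{2.6}$$
The direct implication follows by summing $\log k(u+j+1)-\log k(u+j)$ over $j\ge0$. The reverse implication follows from (2.5).

In this notation, the result to be improved reads as follows.

**Theorem 1** (Kim, 2024, Theorem 2)**.** *Suppose that $\gamma>0$, $a_1>0$, $a_2\in\mathbb R$ and*
$$\bar F(x)=a_1x^{-\alpha}\{1+a_2x^{-\gamma}+x^{-\gamma}r(x)\},\tag{2.7}$$
*where $r(x)\to0$ as $x\to\infty$. Then*

(i) $P(R>1/t)=a_1E(Q^\alpha)t^\alpha\{1+a_2\rho t^\gamma+o(t^\gamma)\}$;

(ii) $\|\Lambda_t-\Lambda-t^\gamma a_2\rho(\Lambda_{(\gamma)}-\Lambda)\|=o(t^\gamma)$.

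### 2.3. A renewal kernel

Let $U=\sum_{n\ge0}\nu^{*n}$, let $\Delta_v$ be the unit mass at $v$, and put
$$D_v=(\Delta_v-\nu)*U,\qquad v\in[0,b].$$
These signed measures on $[0,\infty)$ depend only on $\Sigma$ and $\alpha$. The next proof is the classical Doeblin argument for renewal processes (cf. Asmussen, 2003, Chapter VII).

**Lemma 3.** *There are $\theta>0$ and $C<\infty$ such that the following hold for all $v\in[0,b]$.*

(i) $\int e^{\theta w}|D_v|(dw)\le C$.

(ii) *Let $k$ be measurable, with $e^{-\theta w}k(w)$ bounded on $[0,\infty)$, and let $Kk(w)=\int k(w+z)\nu(dz)$. Then $k(v)-Kk(0)=\int(k-Kk)\,dD_v$.*

(iii) *$\int e^{-\gamma w}D_v(dw)=g_\gamma(v)/m_\gamma$ for every $\gamma\ge0$.*

**Proof:** Consider the increasing random walk with step distribution $\nu$. By Lemma 1, its density after two steps is bounded below on $[5b/4,7b/4]$, uniformly over starting points in $[0,b]$. The laws of its first position in $[2b,\infty)$ therefore have a common component of some mass $\pi_0\in(0,1)$.

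Start the walk from the signed measure $\zeta_0=\Delta_v-\nu$, and let $\zeta_j$ be the signed law of its first position in $[2bj,\infty)$. This measure has total mass zero and is carried by $[2bj,2bj+b]$. The common component cancels at each stage, so $\|\zeta_j\|\le2(1-\pi_0)^j$.

On $[2bj,2b(j+1))$, the strong Markov property gives $D_v=\zeta_j*U$. The variation of $D_v$ on this interval is thus at most $2(1-\pi_0)^jU[0,2b]$. This proves (i) for any $\theta>0$ with $(1-\pi_0)e^{2b\theta}<1$.

Summing the expected decrements of $k$ until the walk enters $[2bj,\infty)$ gives
$$\int k\,d\zeta_0-\int k\,d\zeta_j=\int_{[0,2bj)}(k-Kk)\,dD_v.$$
The second integral tends to zero as $j\to\infty$, by the choice of $\theta$. This proves (ii). For (iii), take $k=h_\gamma$, for which $(k-Kk)(w)=-m_\gamma e^{-\gamma w}$. $\square$

## 3. Main results

We first determine the possible second order terms. No regularity is required of the normalization.

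**Theorem 2.** *Let $a(u)\ne0$ and $a(u)\to0$. Suppose that $(\Lambda_t-\Lambda)/a(u)$ converges weakly to a finite signed measure $\Gamma\neq0$. Then $a$ eventually has constant sign, and exactly one of the following holds, with some $c\ne0$:*

(i) *$|a|$ satisfies (2.4) for some $\gamma\in[0,\infty)$, and $\Gamma=c\,\Gamma_\gamma$;*

(ii) *$|a|$ satisfies (2.4) for no $\gamma$, and $\Gamma=c\,(\Lambda_{(\infty)}-\Lambda)$.*

**Proof:** Call a continuous function $f$ *centered* if $\Lambda(f)=0$. For such $f$, put
$$\Phi_f(v)=\int_{\{y\le v\}}f\,d\Lambda,\qquad T_f(u)=\int\ell(u+v)\Phi_f'(v)\,dv=G(u)(\Lambda_t-\Lambda)(f).$$
The function $\Phi_f$ is absolutely continuous and vanishes outside $(0,b)$. Since $\ell$ is locally bounded, $T_f$ is continuous.

As $\Gamma(1)=0$ and $\Gamma\ne0$, some centered $f_1$ has $\Gamma(f_1)=1$. Then $T:=T_{f_1}\sim Ga$. Being continuous and eventually nonzero, $T$ eventually has constant sign, and so does $a$. Changing the signs of $a$, $\Gamma$ and $f_1$ if necessary, we assume $T>0$ for large $u$. For every centered $f$,
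$$T_f(u)=\{\Gamma(f)+o(1)\}T(u).\tag{3.1}$$
For centered $f$ and $g$ we also have
$$\int T_f(u+v)\Phi_g(v)\,dv=\int T_g(u+v)\Phi_f(v)\,dv,\tag{3.2}$$
because both sides equal $\int\ell(u+w)(\Phi_f*\Phi_g)'(w)\,dw$. By Lemma 2, $T$ satisfies (2.4) with a real $\gamma$ if and only if $a$ does. In that event $\gamma\ge0$, since $a\to0$.

*Case 1: $T$ satisfies (2.4).* Divide (3.2) by $T(u)$ and take the limit:
$$\Gamma(f)\int e^{-\gamma v}\Phi_g(v)\,dv=\Gamma(g)\int e^{-\gamma v}\Phi_f(v)\,dv.$$
Choose $g=m_0-y$, for which $\Phi_g>0$ on $(0,b)$. By Fubini's theorem, there is a constant $c$ such that, for all centered $f$,
$$\Gamma(f)=c\int_0^b e^{-\gamma v}\Phi_f(v)\,dv=c\int f(s)\{h_\gamma(b)-h_\gamma(y(s))\}\Lambda(ds)=c\,\Gamma_\gamma(f).$$
Both measures have total mass zero, so (i) holds.

*Case 2: $T$ satisfies (2.4) for no $\gamma$.* Let $\Phi\in C_c^\infty(J)$ and $g=f_{\Phi'}$. Then $g$ is centered, $\Phi_g=\Phi$, and $T_g$ is smooth with $T_g'=-T_{f_{\Phi''}}$. If $\Gamma(g)\ne0$, then $T_g'/T_g$ has a finite limit by (3.1), and $T\sim T_g/\Gamma(g)$ satisfies (2.4). Hence $\Gamma(g)=0$ for every such $\Phi$.

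Now let $f$ be centered and vanish on $\{y\le3\varepsilon\}$, where $0<3\varepsilon<b_1$. We claim that $\Gamma(f)=0$. Suppose otherwise, and choose $\Phi\ge0$ with $\Phi\ge1$ on $[\varepsilon,2\varepsilon]$. Since $\Phi_f$ vanishes outside $[3\varepsilon,b]$, (3.1) and (3.2) give
$$B(u):=\int_\varepsilon^{2\varepsilon}T(u+v)\,dv=o\Big(\int_{3\varepsilon}^bT(u+v)\,dv\Big)=o\Big(\max_{1\le j\le N}B(u+j\varepsilon)\Big),$$
where $N=\lceil b/\varepsilon\rceil$. Fix $L>e^{\alpha N\varepsilon}$. Starting from a large $u_0$, we can then choose successive points with $u_n<u_{n+1}\le u_n+N\varepsilon$ and $B(u_{n+1})\ge LB(u_n)>0$. But (2.2) gives $B(u_n)=O(e^{\alpha u_n})=O(e^{\alpha N\varepsilon n})$. This contradiction proves the claim.

By the claim, $\Gamma=-c\Lambda$ on the open set $\{y>0\}$ for some $c$. Thus $\Gamma+c\Lambda$ is carried by $\mathbb M$ and has mass $c$. It is invariant under the orthogonal group of the top eigenspace, because $\Lambda_t$ and $\Lambda$ are. It therefore equals $c\Lambda_{(\infty)}$, which proves (ii). $\square$

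All these limits occur (see Remark 2). The next theorem identifies the radial variables that give alternative (i). It also allows $c=0$.

**Theorem 3.** *Let $a$ be a rate of index $\gamma\ge0$, and let $c\in\mathbb R$.*

(i) *$(\Lambda_t-\Lambda)/a(u)\to c\,\Gamma_\gamma$ weakly if and only if, for large $u$,*
$$\ell(u)=\ell_0(u)\{1+a(u)\eta(u)\},\qquad \ell_0\in\mathcal C(a,c),\tag{3.3}$$
*where $\int f(s)\,\eta(u+y(s))\,\Lambda(ds)\to0$ for every continuous $f$.*

(ii) *Given any representation as in* (i), *the convergence holds in total variation if and only if $\int|\eta(u+v)|\,\nu(dv)\to0$.*

(iii) *The expansion*
$$\lambda_t(s)/\lambda(s)=1+c\,a(u)g_\gamma(y(s))+o(a(u))$$
*holds uniformly in $s$ if and only if $\ell\in\mathcal C(a,c)$.*

(iv) *The weak convergence in* (i) *implies $G\in\mathcal C(a,c\rho)$. In particular, if $c\ne0$, the tail of $R$ is second order regularly varying.*

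**Proof:** First assume that a representation as in (i) is given. Uniformly in $v\in[0,b]$,
$$\frac{\ell(u+v)}{\ell_0(u)}=1+a(u)\{-c\,h_\gamma(v)+q_u(v)\eta(u+v)+o(1)\},\tag{3.4}$$
where $q_u(v)=\ell_0(u+v)a(u+v)/\{\ell_0(u)a(u)\}\to e^{-\gamma v}$ uniformly. The uniform boundedness principle, applied along sequences $u_n\to\infty$, shows that $\int|\eta(u+v)|\nu(dv)=O(1)$. Taking $f=e^{-\gamma y}$, we deduce that $\int q_u(v)\eta(u+v)\nu(dv)\to0$. Integrating (3.4) now gives
$$G(u)=\ell_0(u)\{1-(c\,m_\gamma+o(1))a(u)\}.\tag{3.5}$$
By (2.5), $G\in\mathcal C(a,c\rho)$. Dividing (3.4) by $G(u)/\ell_0(u)$ yields, with uniform $o(1)$-terms,
$$\frac1{a(u)}\Big\{\frac{\ell(u+v)}{G(u)}-1\Big\}=c\,g_\gamma(v)+\{e^{-\gamma v}+o(1)\}\eta(u+v)+o(1).\tag{3.6}$$
By (2.1), this proves sufficiency in (i), and all of (ii). It also shows that the expansion in (iii) holds if and only if $\eta\to0$.

Next assume the weak convergence. By (2.3), every $\psi\in C_c^\infty(J)$ satisfies
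$$\int\ell(u+v)\psi(v)\,dv=G(u)\Big\{\int\psi+a(u)\Big(c\int g_\gamma\psi+o(1)\Big)\Big\}.\tag{3.7}$$
Fix $\psi\ge0$ with $\int\psi=1$. Denote the left side by $\ell_1(u)$, and put $\hat\psi=\int e^{-\gamma v}\psi(v)\,dv$. Integration by parts gives $\int g_\gamma\psi'=\hat\psi$. Applying (3.7) to $\psi$ and to $\psi'$, we obtain
$$\ell_1'(u)/\ell_1(u)=-a(u)\{c\hat\psi+o(1)\}.$$
Hence $\ell_1\in\mathcal C(a,c\hat\psi)$. Define $\ell_0=G\,(1+c\,m_\gamma a)$. By (3.7),
$$\ell_0=\ell_1\Big\{1+\Big(c\int h_\gamma\psi+o(1)\Big)a\Big\}.$$
Since $\hat\psi+\gamma\int h_\gamma\psi=1$, (2.5) shows that $\ell_0\in\mathcal C(a,c)$.

Define $\eta$ by (3.3). Relations (3.4) and (3.5) hold by construction, and so (3.6) holds too. Let $\xi_u(v)$ be the left side of (3.6) minus $c\,g_\gamma(v)$. Then
$$\eta(u+v)=\{e^{\gamma v}+o(1)\}\xi_u(v)+o(1)\quad\text{uniformly in }v\in[0,b].$$
By hypothesis, the measures $\xi_u(y(s))\Lambda(ds)$ tend weakly to zero, and hence their norms are eventually bounded. It follows that $\eta(u+y(s))\Lambda(ds)$ tends weakly to zero. This completes (i) and (iv).

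Finally, the expansion in (iii) implies weak convergence. It therefore gives (3.3) with $\eta\to0$, and so $\ell\in\mathcal C(a,c)$ by (2.5). Conversely, if $\ell\in\mathcal C(a,c)$, take $\ell_0=\ell$ and $\eta=0$ in (3.6). $\square$

For power rates, we obtain the exact range of validity of Theorem 1.

**Corollary 1.** *Let $\gamma>0$. There is a finite signed measure $\Gamma$ with $\|\Lambda_t-\Lambda-t^\gamma\Gamma\|=o(t^\gamma)$ if and only if (2.7) holds for some $a_1>0$ and $a_2\in\mathbb R$ with*
$$E|r(x/Q)|\to0\quad\text{as }x\to\infty.\tag{3.8}$$
*In that case both conclusions of Theorem 1 hold.*

**Proof:** Take $a(u)=e^{-\gamma u}$. If $\Gamma$ exists, then $\Gamma=c\,\Gamma_\gamma$, by Theorem 2 when $\Gamma\ne0$ and with $c=0$ otherwise. By (2.6), representations (3.3) and (2.7) can be converted into each other, with $c=\gamma a_2$ and $r(e^u)=\{1+o(1)\}\eta(u)+o(1)$. The law of $-\log Q$ and the measure $\nu$ have bounded densities with respect to each other. Thus (3.8) is the condition in Theorem 3(ii), which implies the condition on $\eta$ in Theorem 3(i). The equivalence follows, with $\Gamma=a_2\rho(\Lambda_{(\gamma)}-\Lambda)$. The radial expansion follows from (2.1) and (3.5). $\square$

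We now drop all second order conditions. By (2.1), both $\lambda_t$ and $\lambda$ attain their maxima on $\mathbb M$. The relative error of the peak height is
$$\delta(u)=\frac{\max_s\lambda_t(s)}{\max_s\lambda(s)}-1=\frac{\ell(u)}{G(u)}-1=\frac{E(Q^\alpha)P(V>1/t)}{P(R>1/t)}-1 .$$
Put $\delta^*(u)=\sup_{w\ge u}|\delta(w)|$.

**Theorem 4.**

(i) *There are $\delta_0>0$ and $C<\infty$, depending only on $\Sigma$ and $\alpha$, such that for every $V$ and every $u$ with $\delta^*(u)\le\delta_0$,*
$$\sup_s\Big|\frac{\lambda_t(s)}{\lambda(s)}-1\Big|\le C\delta^*(u),\qquad \sup_s\Big|\frac{\lambda_t(s)}{\lambda(s)}-1-\int\delta(u+w)\,D_{y(s)}(dw)\Big|\le C\delta^*(u)^2 .$$
*Moreover, $\delta(u)\to0$ if and only if $\bar F$ is regularly varying with exponent $-\alpha$.*

(ii) *Let $a$ be a rate of index $\gamma\ge0$, and let $c\in\mathbb R$. Then $\delta(u)/a(u)\to c\,m_\gamma$ if and only if $\ell\in\mathcal C(a,c)$.*

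(iii) *No other direction controls the error. For each $s\notin\mathbb M$, there are $\beta>0$ and a $V$ with regularly varying tail of exponent $-\alpha$ such that $\lambda_t(s)=\lambda(s)$ for all small $t$, while $\limsup_{t\to0}t^{-\beta}\|\Lambda_t-\Lambda\|>0$.*

**Proof:** We begin (i) with a growth bound for $\ell$. Take $\theta$ from Lemma 3, and choose $\delta_0\in(0,1/2]$ with $(1-\delta_0)^{-1/m_0}\le e^{\theta/4}$. Let $Z_n$ be the random walk with step distribution $\nu$ and $Z_0=0$. Since $\ell=(1+\delta)G$, the sequence
$$M_n=\ell(u+Z_n)\prod_{j<n}\{1+\delta(u+Z_j)\}$$
is a positive martingale.

For $w\ge0$, let $\tau=\min\{n\ge0:Z_n\ge w-b\}$. Then $Z_\tau\in[w-b,w]$. Wald's identity gives $E\tau\le w/m_0$, and (2.2) gives $\ell(u+Z_\tau)\ge e^{-\alpha b}\ell(u+w)$. By optional stopping and Jensen's inequality,
$$\ell(u)\ge EM_\tau\ge e^{-\alpha b}\ell(u+w)(1-\delta_0)^{w/m_0}.$$
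As $1/2\le\ell/G\le3/2$ on $[u,\infty)$, we conclude that
$$\frac{\ell(u+w)}{\ell(u)}\le e^{\alpha b}e^{\theta w/4},\qquad \frac{G(u+w)}{G(u)}\le3e^{\alpha b}e^{\theta w/4}\qquad(w\ge0).\tag{3.9}$$

Lemma 3(ii) therefore applies to $k(w)=\ell(u+w)$. It gives the exact identity
$$\frac{\ell(u+v)}{G(u)}-1=\int\delta(u+w)\frac{G(u+w)}{G(u)}\,D_v(dw),\qquad v\in[0,b].\tag{3.10}$$
The first inequality in (i) follows from (3.9), (3.10) and Lemma 3(i).

That inequality also holds at every $u'\ge u$. Hence, for $v\in[0,b]$,
$$\frac{G(u'+v)}{G(u')}=\frac{\ell(u'+v)/G(u')}{1+\delta(u'+v)}=1+O(\delta^*(u)),$$
with a constant depending only on $\Sigma$ and $\alpha$. Reduce $\delta_0$ so that this ratio is at least $1/2$. Iteration then gives $|\log\{G(u+w)/G(u)\}|\le C\delta^*(u)(1+w)$. Using $|x-1|\le|\log x|\max(1,x)$ and (3.9), we get
$$|G(u+w)/G(u)-1|\le C\delta^*(u)(1+w)e^{\theta w/4}.$$
Substitution in (3.10) proves the second inequality. The last assertion of (i) follows from the first inequality and Lemma 2.

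Next we prove (ii). If $\ell\in\mathcal C(a,c)$, apply Theorem 3(iii) at a point of $\mathbb M$, where $g_\gamma(y(s))=m_\gamma$. Conversely, suppose that $\delta/a\to c\,m_\gamma$. Then $\delta\to0$, so (3.9), (3.10) and Lemma 2 apply for large $u$. Locally uniformly in $w\ge0$,
$$\frac{\delta(u+w)G(u+w)}{a(u)G(u)}\to c\,m_\gamma e^{-\gamma w}.$$
Iterating (2.4) gives $a(u+w)/a(u)\le Ce^{\theta w/4}$ for large $u$. The left side above is therefore bounded by a constant times $e^{\theta w/2}$. By Lemma 3(i) and (iii), the right side of (3.10) divided by $a(u)$ converges to $c\,g_\gamma(v)$ uniformly in $v$. Theorem 3(iii) now gives $\ell\in\mathcal C(a,c)$.

For (iii), let $v=y(s)>0$ and consider the entire function
$$\varphi(z)=1-\int e^{z(v-w)}\nu(dw).$$
It has three properties:

- $|\varphi(z)|\le2e^{v\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$.
- $\varphi(z)\to1$ as $|\operatorname{Im}z|\to\infty$ on each vertical line, by the Riemann–Lebesgue lemma.
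- $\varphi(z)\to-\infty$ along the positive real axis, because $\nu[0,v)>0$.

Suppose that $\varphi$ has no zero with positive real part. Then $\log2+v\operatorname{Re}z-\log|\varphi(z)|$ is nonnegative and harmonic for $\operatorname{Re}z>0$, and bounded on the line $\operatorname{Re}z=1$. By the Herglotz representation, on $\operatorname{Re}z>1$ it is a multiple of $\operatorname{Re}z-1$ plus the Poisson integral of its boundary values. Thus $\log|\varphi(z)|=\kappa\operatorname{Re}z+O(1)$ uniformly on this half-plane, for some real $\kappa$. The second property forces $\kappa=0$, which contradicts the third.

So $\varphi(z)=0$ for some $z$ with $\beta=\operatorname{Re}z>0$. For large $x$, set $\bar F(x)=x^{-\alpha}(1+\operatorname{Re}x^{-z})$, which is eventually positive and decreasing. For large $u$,
$$\ell(u+v)-G(u)=\operatorname{Re}\{e^{-z(u+v)}\varphi(z)\}=0,$$
and hence $\lambda_t(s)=\lambda(s)$. On the other hand, along a sequence $u\to\infty$ with $e^{-zu}=e^{-\beta u}$,
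$$t^{-\beta}\|\Lambda_t-\Lambda\|\to\int\Big|\operatorname{Re}e^{-zw}-\int\operatorname{Re}e^{-zw'}\,\nu(dw')\Big|\,\nu(dw).$$
The limit is positive, since $\operatorname{Re}e^{-zw}$ is not constant on $(0,b)$. $\square$

**Remark 1.** Since $p$ is bounded below on an interval, (3.8) implies
$$\int_x^{2x}|r(z)|\,\frac{dz}{z}\to0,$$
and the two conditions are equivalent when $p$ is bounded. This is the case if every eigenvalue of $\Sigma$ has multiplicity at most $d-3$. Indeed, by the Morse–Bott lemma, $y$ is then, near each critical point, a constant plus a nondegenerate quadratic form in at least three local coordinates. Such a form contains two squares of the same sign, so it maps bounded, compactly supported densities to bounded densities.

**Remark 2.** Every limit in Theorem 2 is attained. In this remark and the next, tails are specified for large $x$. Theorem 1 covers $0<\gamma<\infty$. For $\gamma=0$, take $\bar F(x)=x^{-\alpha}\log x$, so that $\ell\in\mathcal C(1/u,-1)$. For alternative (ii), take $\bar F(x)=x^{-\alpha}(1+e^{-x})$ and $a(u)=\int\exp(-e^{u+v})\nu(dv)$. Then
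$$\frac{\Lambda_t-\Lambda}{a(u)}=\frac1{1+a(u)}\Big\{\frac{\exp(-e^{u+y})}{a(u)}\Lambda-\Lambda\Big\}.$$
The first measure in braces is a probability measure that concentrates on $\mathbb M$. By symmetry, it converges weakly to $\Lambda_{(\infty)}$.

**Remark 3.** The three modes of convergence in Theorem 3 are distinct for every $\Sigma$ considered here and every $\gamma>0$.

(a) Start from the tail $x^{-\alpha}(1+x^{-\gamma})$. Let $x_n=2^n$ and $\omega(\varepsilon)=\sup_v\nu[v,v+\varepsilon]$, and put
$$K_n=\min\{x_n^{\gamma/2},\,\omega(x_n^{-\gamma/2})^{-1/2}\},\qquad \varepsilon_n=K_nx_n^{-\gamma}.$$
Then $K_n\to\infty$, $\varepsilon_n\to0$ and $K_n\omega(\varepsilon_n)\to0$. For large $n$, move the mass of $(x_n,x_n(1+\varepsilon_n))$ to its right endpoint.

In (2.7), with $a_1=a_2=1$, the remainder $r$ vanishes off these intervals. On the $n$th interval its supremum has exact order $K_n$. The range of $x/Q$ meets a bounded number of the intervals, and each contributes $O(K_n\omega(\varepsilon_n))$ to $E|r(x/Q)|$. Thus both conclusions of Theorem 1 hold, although $r$ is unbounded.

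This $V$ is not second order regularly varying at any rate. By Theorem 3, such a rate would be asymptotically proportional to $t^\gamma$, and (2.6) would then make $r$ eventually bounded.

(b) Take $\bar F(x)=x^{-\alpha}\{1+x^{-\gamma}(1+\sin x^{\gamma/2})\}$, which is eventually decreasing. With $a(u)=e^{-\gamma u}$ and $\ell_0=1+a$, we have $\eta(u)=\sin(e^{\gamma u/2})+o(1)$. The Riemann–Lebesgue lemma gives the condition in Theorem 3(i). It also gives $\int\eta(u+v)^2\nu(dv)\to1/2$, so the condition in Theorem 3(ii) fails. Hence the weak angular expansion and the radial expansion hold, but the expansion in total variation does not.

**Remark 4.** The partial derivatives of $\log\lambda(s)$ with respect to the parameters are continuous in $s$. For such a score $f$, the expansion $\Lambda_t(f)-\Lambda(f)=a(u)\{c\,\Gamma_\gamma(f)+o(1)\}$, which underlies the asymptotic bias in Kim (2024, Remark 1), needs only the condition of Theorem 3(i). Under regular variation alone, Theorem 4(i) evaluates this difference up to $O(\delta^*(u)^2)$.
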